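# Stability of the gFDR bound for group SLOPE under weak correlations, non-Gaussian errors and estimated variance

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Background. 3 Notations and mathematical tools. 4 Properties of gSLOPE solutions. 5 gFDR in the near-orthogonal situation. References. A Proofs of the lemmas from Section 3.

## 1 Introduction

### 1.1 Motivation

Consider the regression model with $m\ge2$ groups of explanatory variables,

$$y=\sum_{i=1}^m X_i\beta_i+\sigma z. \tag{1.1}$$

The $n\times l_i$ matrices $X_i$ are deterministic and standardized, so that $X_i^\top X_i=\mathbf I_{l_i}$. We want to find the groups with $\beta_i\neq0$ while keeping the group false discovery rate (gFDR) below a level $q\in(0,1)$.

The main theorem of Brzyski's thesis [1] says that group SLOPE (gSLOPE) has $\mathrm{gFDR}\le qm_0/m$, where $m_0$ is the number of irrelevant groups. It assumes that different groups are exactly orthogonal, that the errors are Gaussian and that $\sigma$ is known. The genetic data which motivate the method meet these conditions at best approximately. The proof in [1] does not cover such data, because it needs independent group statistics, and a failure of any one of the three conditions can destroy independence.

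### 1.2 Aims and Key Results

Our aim is to find how far the three assumptions can be relaxed without changing the estimator or its tuning sequence. We measure the departure from them by

$$\Delta=\rho\log m+\sqrt{h\log^3m}+\delta_\sigma .$$

Here $\rho$ is the largest total correlation of one group with $s=\max\{m-m_0,\lceil\log^4m\rceil\}$ other groups. The number $h$ is the largest leverage, within a single group, of an observation with a non-Gaussian error. The term $\delta_\sigma$ measures the relative error of $\hat\sigma$ on the scale $1/\log m$.

We assume bounded group sizes and weight ratios, and an estimate $\hat\sigma$ computed from the least squares residual. The errors are independent, with exponential moments and finite exponentially weighted Fisher information. The results are as follows.

- We prove that $\mathrm{gFDR}\le qm_0/m+\omega(\Delta)$, where $\omega(\Delta)\to0=\omega(0)$ as $\Delta\to0$ (Theorem 2). The function $\omega$ does not depend on $n$, $m$, $X$ or $\beta$. The theorem of [1] is the case $\Delta=0$.
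- Nothing is assumed about the strength of the signals, and there may be more variables than observations. For orthogonal groups no sparsity is needed either.
- All three scales in $\Delta$ are sharp in the worst case. If any one term stays at a small positive value, then the gFDR can remain above $q$ as $m\to\infty$, even when the other two terms vanish (Theorem 3).

The proof gives no explicit formula for $\omega$. It does not cover discrete or polynomially tailed errors.

### 1.3 Outline

Section 2 reviews earlier work. Section 3 lists the assumptions and three lemmas about the noise, which are proved in the Appendix. Section 4 describes the support of gSLOPE for non-orthogonal designs. Section 5 contains the main theorem, its consequences and the sharpness examples.

## 2 Background

### 2.1 Group SLOPE in the orthogonal situation

We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set. Let $t_l(u)$ be the upper $u$-quantile of the $\chi_l$ distribution, with $t_l(u)=0$ for $u\ge1$. For weights $w_j>0$ put

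$$\lambda_k=\max_j\frac{t_{l_j}(qk/m)}{w_j},\qquad k=1,\dots,m. \tag{2.1}$$

Let $J(b)=\sum_k\lambda_kc_{(k)}$, where $c_{(1)}\ge\dots\ge c_{(m)}$ are the ordered numbers $w_j|b_j|$. With $X=[X_1,\dots,X_m]$, the gSLOPE estimate is any measurable choice of

$$\hat b\in\arg\min_b\Big\{\tfrac12|y-Xb|^2+\hat\sigma J(b)\Big\}. \tag{2.2}$$

Group $j$ is *null* if $\beta_j=0$ and *selected* if $\hat b_j\ne0$. Let $R$ be the number of selected groups and $V$ the number of selected null groups. We put $\mathrm{FDP}=V/\max\{R,1\}$, $\mathrm{gFDR}=\mathbb E\,\mathrm{FDP}$ and $\pi_0=m_0/m$.

**Theorem 1** (Theorem 13 of [1]; see also [2]). *If $X_i^\top X_j=0$ for $i\ne j$, $z\sim\mathcal N(0,\mathbf I_n)$ and $\hat\sigma=\sigma$, then $\mathrm{gFDR}\le q\pi_0$.*

For groups of size one and equal weights this is due to Bogdan et al. [3].

### 2.2 Results outside the orthogonal Gaussian model

The closest results concern ordinary SLOPE. Kos and Bogdan [5], building on Su and Candès [4], treat Gaussian errors and a design with $p$ columns of independent Gaussian entries. They show that the FDR tends to zero when the tuning sequence is multiplied by a constant greater than one, the $k$ nonzero coefficients are large and $k^2\log p=o(n)$. They ask whether the signal condition and the constant inflation can be removed, and they expect sub-Gaussian designs to behave alike. Corollary 2 below gives FDR control with all three relaxations, under a sparsity condition which is stronger by logarithmic factors. Hejný, Wallin and Bogdan [6] allow non-Gaussian errors, but keep the dimension and the coefficients fixed as $n\to\infty$.

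For the Benjamini–Hochberg procedure with $m$ $t$-tests, Liu and Shao [7] found a phase transition at $\log^3m\asymp n$. Our leverage term has the same origin. Their theorems assume a growing number of strong signals, so that the FDP concentrates. The same procedure under Gaussian dependence is studied in the recent papers [8, 9].

We use the second moment method of [7] when many groups are selected. The main new step is the case of few discoveries, where the FDP does not concentrate (Lemma 3 and Section 5.2).

## 3 Notations and mathematical tools

### 3.1 Assumptions

Fix a constant $\kappa\ge1$.

**(A1)** $l_i\le\kappa$ and $1\le w_i\le\kappa$ for all $i$.

**(A2)** The errors $z_1,\dots,z_n$ are independent, with mean 0 and variance 1. Each $z_a$ is either Gaussian or has an absolutely continuous density $f_a$ whose score $\psi_a=-f_a'/f_a$ satisfies
$$\mathbb E\big[(1+\psi_a(z_a)^2)e^{|z_a|/\kappa}\big]\le\kappa .$$

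**(A3)** $\hat\sigma>0$ is a measurable function of the residual from the least squares regression of $y$ on $X$. Constants, such as $\hat\sigma=\sigma$, are allowed.

Rescaling all weights does not change (2.2), so (A1) restricts only their ratios. For suitable $\kappa$, (A2) covers the standardized Laplace and logistic laws, finite normal mixtures and gamma laws with shape greater than 2.

Let $x_{ai}$ be the $a$th row of $X_i$, and let $\mu_{ij}=\|X_i^\top X_j\|$, where $\|\cdot\|$ is the spectral norm.

**Definition 1.** With $s=\max\{m-m_0,\lceil\log^4m\rceil\}$, put

$$\rho=\max_i\max_{D\not\ni i,\ |D|\le s}\sum_{j\in D}\mu_{ij},\qquad h=\max\{|x_{ai}|^2:\ i\le m,\ z_a\text{ is not Gaussian}\},$$

$$\delta_\sigma=\mathbb E\min\{1,|\hat\sigma/\sigma-1|\log m\},\qquad \Delta=\rho\log m+\sqrt{h\log^3m}+\delta_\sigma .$$

We set $h=0$ if all errors are Gaussian. The number $\rho$ is a block version of Tropp's cumulative coherence [10].

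### 3.2 Regular sequences

By scaling we take $\sigma=1$. A *regular sequence* is a sequence of models satisfying (A1)–(A3), with the same $q$ and $\kappa$, along which $m\to\infty$ and $\Delta\to0$. All lemmas except Lemma 4 refer to sufficiently late terms of a regular sequence. Constants $c,C>0$ may depend on $q$, $\kappa$ and parameters described as fixed.

We use the notation

$$\theta=\sqrt{2\log m},\quad \tau=\theta^{-5/2},\quad \eta=\frac{\Delta^{1/2}+\theta^{-1/4}}{\theta},\quad \hat\lambda_k=\hat\sigma\lambda_k,\quad Y_j=X_j^\top z .$$

The definitions and Markov's inequality give

$$\eta\theta\to0,\quad \sqrt h\,\theta^3\to0,\quad (\rho+\tau)\theta=o(\eta),\quad \mathbb P(|\hat\sigma-1|>\eta/\theta)\to0. \tag{3.1}$$

As $t\to\infty$ we have $\mathbb P(\chi_l>t)\sim c_lt^{l-2}e^{-t^2/2}$. The hazard rate of $\chi_l$ is asymptotic to $t$ and is everywhere at most $C(1+t)$. Hence, for $l\le\kappa$ and fixed $u,v>0$,

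$$t_l(u/m)\sim\theta,\qquad t_l(u/m)-t_l(v/m)=\frac{\log(v/u)+o(1)}{\theta}. \tag{3.2}$$

For all $u\ge1/m$ and $x\ge0$ we also have

$$(t_l(u/m)-x)_+\ge t_l(e^{C\theta x}u/m). \tag{3.3}$$

By (3.2), $\lambda_1\le2\theta$ and, for fixed $k$,

$$c/\theta\le\lambda_k-\lambda_{k+1}\le C/\theta. \tag{3.4}$$

### 3.3 Three lemmas about the noise

Let $G_j\sim\mathcal N(0,\mathbf I_{l_j})$ be independent of each other and of $z$, and put $\tilde Y_j=Y_j+\tau G_j$. This smoothing is used only in proofs. Write $\tilde p_D$ for the density of $(\tilde Y_j)_{j\in D}$ and $\varphi$ for the standard normal density in any dimension.

**Lemma 1.** *Fix $K\ge2$. The following hold uniformly over $|D|\le K$ and arguments with $|x_j|\le5\theta$ for all $j$.*

*(i) $\tilde p_D(x)=(1+o(1))\varphi(x)$.*

*(ii) For $i\neq j$, $|\tilde p_{\{i,j\}}(x_i,x_j)-\tilde p_i(x_i)\tilde p_j(x_j)|\le\epsilon_{ij}\varphi(x_i)\varphi(x_j)$, where $\sum_{i\ne j}\epsilon_{ij}=o(m^2/\theta^2)$.*

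*(iii) $\mathbb Ee^{x_j\cdot Y_j}\le2e^{|x_j|^2/2}$. Moreover, the event $\mathcal G_0=\{|Y_j|\le4\theta\text{ and }|G_j|\le4\theta\text{ for all }j\}$ has probability $1-O(m^{-3})$.*

On $\mathcal G_0$ we have $|\tilde Y_j-Y_j|\le\eta$ and $|\tilde Y_j|\le5\theta$. Define

$$N(u)=\#\{j\text{ null}:\ |Y_j|\ge t_{l_j}(u/m)\}.$$

**Lemma 2.** *(i) For fixed $u>0$, $\mathbb EN(u)\le u+o(1)$ and $\mathbb E(N(u)-\pi_0u)_+\le\sqrt u+o(1)$.*

*(ii) There is an absolute constant $C_*$ such that, for fixed $\varepsilon\in(0,1)$ and uniformly in $u_0\ge1$,*
$$\mathbb P\big(N(u)>(\pi_0+\varepsilon)u\text{ for some }u\ge u_0\big)\le\frac{C_*}{\varepsilon^3u_0}+o(1).$$

The next lemma takes the place of independence. It compares the probability of an event before and after one large statistic is slightly decreased. The event may depend on all other statistics in an arbitrary way.

**Lemma 3.** *Fix $0<\delta<K$ and $M>1$. Put $\alpha=(\log M)/\theta$ and*
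$$z^{(i)}=z-\alpha X_iY_i/|Y_i|.$$
*Let $E,E'\subset\mathbb R^n$ be Borel sets such that $E\subset\{t_{l_i}(K/m)\le|Y_i|\le t_{l_i}(\delta/m)\}$ and $z^{(i)}\in E'$ for every $z\in E$. Then, uniformly in $i$, $E$ and $E'$,*
$$\mathbb P(E)\le\mathbb P(E')/M+o(1/m).$$

## 4 Properties of gSLOPE solutions

### 4.1 The support as a maximizer

Put $\Lambda(k)=\hat\lambda_1+\dots+\hat\lambda_k$. For $T\in\mathbb R^m$ and $D\subset\{1,\dots,m\}$ define

$$H_T(D)=\sum_{j\in D}T_j-\Lambda(|D|).$$

If $S$ maximizes $H_T$ over all subsets, then removing or adding one element shows that

$$T_j\ge\hat\lambda_{|S|}\ \text{ for } j\in S,\qquad T_j\le\hat\lambda_{|S|+1}\ \text{ for } j\notin S. \tag{4.1}$$

For a vector $b$ put $g_j=X_j^\top(y-Xb)$ and $T_j(b)=|b_j+g_j|/w_j$. By (1.1),

$$b_j+g_j=\beta_j+Y_j-\sum_{i\ne j}X_j^\top X_i(b_i-\beta_i). \tag{4.2}$$

The support of $b$ means the set of its nonzero groups. An *$\Omega$-solution* minimizes the objective in (2.2) over vectors supported in $\Omega$. Part (i) below is a group form of the description of the support in [5]. The use of restricted problems follows [4].

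**Lemma 4.** *Let $b$ be an $\Omega$-solution with support $S$, and put $T=T(b)$ and $u_j=|g_j|/w_j$.*

*(i) For $j\in\Omega$ we have $u_j\le\hat\lambda_1$. For $j\in S$, $g_j$ is a nonnegative multiple of $b_j$. The function $H_u$ vanishes on every set $\{j:w_j|b_j|>t\}$, $t\ge0$. The set $S$ maximizes $H_T$ over subsets of $\Omega$.*

*(ii) Suppose that all unrestricted maximizers of $H_T$ lie in $\Omega$. Then the support of every solution of (2.2) is contained in one of them.*

*Proof.* Optimality is equivalent to $g\cdot b=\hat\sigma J(b)$ together with $g\cdot v\le\hat\sigma J(v)$ for all $v$ supported in $\Omega$. For $D\subset\Omega$, take $v_j$ of length $1/w_j$ in the direction of $g_j$ for $j\in D$, and $v_j=0$ elsewhere. This gives $H_u(D)\le0$. Conversely, these inequalities imply that, for $v$ supported in $\Omega$,

$$g\cdot v\le\sum_ju_jw_j|v_j|=\int_0^\infty\sum_{j:\,w_j|v_j|>t}u_j\,dt\le\int_0^\infty\Lambda\big(\#\{j:w_j|v_j|>t\}\big)dt=\hat\sigma J(v). \tag{4.3}$$

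For $v=b$ equality holds throughout. This gives the alignment of $g_j$ with $b_j$ and the claim about level sets. In particular $H_u(S)=0$ and $T_j=u_j+|b_j|/w_j$ for all $j$. Hence $H_T(D)\le\sum_j|b_j|/w_j=H_T(S)$ for $D\subset\Omega$, which proves (i).

Under the assumption of (ii), $S$ is an unrestricted maximizer. Since $\Lambda$ is concave, $H_u(D)+H_u(S)\le H_u(D\cup S)+H_u(D\cap S)$. Therefore, for every $D$,

$$H_u(D)\le H_u(D\cup S)=H_T(D\cup S)-H_T(S)\le0. \tag{4.4}$$

Now (4.3) holds for all $v$, so $b$ solves (2.2). By strict convexity of the loss in $Xb$, all solutions have the same $u$. By (i), the support $S'$ of any solution has $H_u(S')=0$. Then (4.4) shows that $S'\cup S$ maximizes $H_T$. ∎

### 4.2 Localization of the solutions

Let $\mathcal G$ be the event on which

$$\max_j|Y_j|\le4\theta,\qquad|\hat\sigma-1|\le\eta/\theta,\qquad N(u)\le\Big(1+\frac{1-q}4\Big)u\ \text{ for all }u\ge s.$$

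Since $s\to\infty$, (3.1) and Lemmas 1 and 2 give $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ we have $|\hat\lambda_k-\lambda_k|\le2\eta$, $\hat\lambda_1\le3\theta$ and

$$w_j\hat\lambda_k\ge t_{l_j}(qk/m)-2\eta. \tag{4.5}$$

By (3.3) there are deterministic numbers $q_m\ge q$, with $q_m\to q$, such that on $\mathcal G$, for all $j$ and $k$,

$$|Y_j|\ge w_j\hat\lambda_k-\eta\ \Longrightarrow\ |Y_j|\ge t_{l_j}(q_mk/m). \tag{4.6}$$

Put $k_0=\lceil3s/(q(1-q))\rceil$ and $L=\{j:|\beta_j|>8\kappa\theta\}$. Let $\beta^\circ$ equal $\beta$ on $L$ and zero elsewhere, and put $U=T(\beta^\circ)$. By (4.2),

$$U_j=|\gamma_j+Y_j|/w_j,\quad\text{where }\gamma_j\text{ is deterministic and }|\gamma_j-\beta_j|\le8\kappa\theta\rho\le\eta. \tag{4.7}$$

**Lemma 5.** *The following hold on $\mathcal G$.*

*(i) Let $L\subset\Omega$ and $|\Omega|\le k_0$, and let $b$ be an $\Omega$-solution. Then every maximizer of $H_{T(b)}$ has fewer than $k_0$ elements. If the number of nonzero groups of $b$ is bounded by a fixed constant, then*
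$$\sum_{j\in D}|T_j(b)-U_j|\le\eta/2\quad\text{whenever }|D|\le k_0. \tag{4.8}$$

*(ii) The estimate $\hat b$ is an $\Omega$-solution for some such $\Omega$. Every selected null group satisfies $|Y_j|\ge t_{l_j}(q_mR/m)$.*

*Proof.* A sum of $\mu_{ij}$ over at most $k_0+s$ indices $i\ne j$ is at most $C\rho$. Let $B=\max_j|b_j-\beta_j|$. If the maximum is attained outside $\Omega$, then $B\le8\kappa\theta$. Otherwise (4.2) and $|g_j|\le3\kappa\theta$ give $B\le7\kappa\theta+C\rho B$. In both cases $B\le8\kappa\theta$.

By (4.2) it follows that $w_jT_j(b)\le|Y_j|+\eta$ for null $j$. Consider a maximizer of size $k\geq1$. By (4.1) and (4.6), its null elements satisfy

$$|Y_j|\ge t_{l_j}(q_mk/m). \tag{4.9}$$

Thus $k\le s+N(q_mk)$. However, for $k\ge k_0$ we have

$$s+N(q_mk)\le s+\tfrac{1+q}2k<k. \tag{4.10}$$

So $k<k_0$.

The bound on $B$ also shows that $L$ lies in the support of $b$. Hence $b-\beta^\circ$ vanishes outside this support, and its blocks have norm at most $16\kappa\theta$. If the support has bounded size, (4.2) bounds the sum in (4.8) by $C\theta\rho=o(\eta)$. This proves (i).

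For (ii), let $\Omega$ consist of all relevant groups and the null groups counted by $N(q_mk_0)$. By (4.10), $|\Omega|<k_0$. If $b$ is an $\Omega$-solution, (4.9) shows that all maximizers of $H_{T(b)}$ lie in $\Omega$. By Lemma 4(ii), $\hat b$ is supported in $\Omega$, so it is an $\Omega$-solution. Its support maximizes $H_{T(\hat b)}$ by Lemma 4(i), and (4.9) applies with $k=R$. ∎

## 5 gFDR in the near-orthogonal situation

### 5.1 Formulation of the main theorem

**Theorem 2.** *For every $q\in(0,1)$ and $\kappa\ge1$ there is a nondecreasing function $\omega:[0,\infty)\to[0,1]$, with $\lim_{x\downarrow0}\omega(x)=\omega(0)=0$, which has the following property. For all $n$, $m\ge2$, $X$ and $\beta$, under (A1)–(A3), the estimate (2.2) with the sequence (2.1) satisfies*

$$\mathrm{gFDR}\le q\,\frac{m_0}m+\omega(\Delta).$$

Every model in Theorem 1 satisfies (A1)–(A3) for some $\kappa$, after rescaling the weights, and has $\Delta=0$. Theorem 2 therefore contains Theorem 1.

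The proof splits according to whether $R$ exceeds a large constant $K$. On $\{R>K\}$, Lemma 2 bounds the FDP by about $q\pi_0$. Bounding the contribution of $\{R\le K\}$ by another $q\pi_0$ would lose a factor of two, so we need the bound $q\pi_0\,\mathbb P(R\le K)$. To get it, we use Lemma 3 to replace each false discovery by an exceedance which is $M$ times more frequent. The number of such exceedances concentrates, and we show that the modified data still lead to at most $K$ discoveries with high probability.

### 5.2 The case of few discoveries

Fix $K\ge2$. With $U_{(1)}\ge U_{(2)}\ge\dots$, put $\Phi_k=\sum_{j<k}U_{(j)}-\Lambda(k)$. Define the events

$$\mathcal A=\Big\{\max_{K<|D|\le k_0}H_U(D)\le\max_{|D|\le K}H_U(D)-3\eta\Big\},\qquad \mathcal B_k=\Big\{\Phi_k\ge\max_{1\le r\le K}\Phi_r-2\eta\Big\},$$

for $1\le k\le K$. We regard them as sets of values of $z$. Informally, $\mathcal B_k$ says that $k$ groups would be selected if one more group were forced into the model.

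**Lemma 6.** *There is a constant $K_1$ such that, on $\mathcal A\cap\mathcal G$, the set $\Omega_1=\{j:U_j>\hat\lambda_{K+1}\}$ has fewer than $K_1$ elements and $R\le K$.*

*Proof.* Let $S$ maximize $H_U$ among sets of size at most $K$, and suppose that $|\Omega_1|\ge K_1>K+1$. Extend $S$ by elements of $\Omega_1$ to a set $D$ of size $K_1\le k_0$. Then

$$H_U(D)-H_U(S)\ge-K(\hat\lambda_1-\hat\lambda_{K+1})+(K_1-K-1)(\hat\lambda_{K+1}-\hat\lambda_{K+2}).$$

By (3.4) this is positive for a large constant $K_1$, which contradicts $\mathcal A$.

For $j\in L$, (4.7) gives $U_j>3\theta$, so $L\subset\Omega_1$. Let $b$ be an $\Omega_1$-solution. By Lemma 5(i) and the margin $3\eta$ in $\mathcal A$, every maximizer of $H_{T(b)}$ has at most $K$ elements. By (4.1) and (4.8), these elements satisfy $U_j\ge\hat\lambda_K-\eta>\hat\lambda_{K+1}$. Thus every maximizer lies in $\Omega_1$, and Lemma 4(ii) gives $R\le K$. ∎

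**Lemma 7.** *For $1\le k<r\le K$, $\mathbb P(\mathcal A\cap\mathcal B_k\cap\mathcal B_r)\to0$.*

*Proof.* We work on $\mathcal G\cap\mathcal G_0$. Put

$$x=\tfrac12(\lambda_K+\lambda_{K+1}),\quad\tilde U_j=|\gamma_j+\tilde Y_j|/w_j,\quad p_j=\mathbb P(|\gamma_j+G_j|>w_jx),\quad P=\sum_jp_j .$$

By passing to subsequences, we may assume that either $P\to\infty$ or $P$ is bounded.

Suppose that $P\to\infty$, and let $Z=\#\{j:\tilde U_j>x,\ |\tilde Y_j|\le5\theta\}$. Lemma 1(i) gives $\mathbb EZ=(1+o(1))P$ and $\mathbb EZ(Z-1)\le(1+o(1))P^2$. So $Z\to\infty$ in probability. By (3.4) we have $Z\le|\Omega_1|$, and Lemma 6 yields $\mathbb P(\mathcal A)\to0$.

Suppose that $P$ is bounded. On $\mathcal B_k\cap\mathcal B_r$ we have $U_{(r-1)}-\hat\lambda_r=\Phi_r-\Phi_{r-1}\ge-2\eta$ and $|\Phi_r-\Phi_k|\le2\eta$. The set $D$ of groups with ranks $k,\dots,r-1$ therefore satisfies

$$\tilde U_j>x\ \text{ and }\ |\tilde Y_j|\le5\theta\ \text{ for }j\in D,\qquad\Big|\sum_{j\in D}\tilde U_j-\sum_{i=k+1}^r\lambda_i\Big|\le C\eta. \tag{5.1}$$

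For a given $D$, Lemma 1(i) allows us to replace $(\tilde Y_j)_{j\in D}$ by $(G_j)_{j\in D}$ at the cost of a factor 2. Condition on all of these vectors except one, $G_j$. Then (5.1) confines $|\gamma_j+G_j|$ to an interval $I\subset(w_jx,\infty)$ of length at most $C\eta$.

Moving points radially away from $-\gamma_j$ by $v\in[0,1/\theta]$ does not decrease volume. On the ball of radius $5\theta$ it decreases $\varphi$ by a factor of at most $e^6$. Averaging over $v$ gives

$$\mathbb P(|\gamma_j+G_j|\in I,\ |G_j|\le5\theta)\le e^6\theta\int_0^{1/\theta}\mathbb P(|\gamma_j+G_j|\in I+v)\,dv\le C\eta\theta p_j .$$

Hence (5.1) has probability at most $C\eta\theta\prod_{j\in D}p_j$. The sum over all $D$ of size $r-k$ is at most $C\eta\theta P^{r-k}$, which tends to zero. ∎

Now fix $\varepsilon\in(0,1)$ and $M>3$. Put $\delta=3K/M$ and $u_k=(1+\varepsilon)Mqk$. For a null group $i$ and $1\le k\le K$ define

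$$E_{ik}=\mathcal G\cap\{R=k,\ \hat b_i\ne0,\ |Y_i|\le t_{l_i}(\delta/m)\}.$$

**Lemma 8.** *If $z\in E_{ik}$, then $z^{(i)}\in\mathcal A\cap\mathcal B_k\cap\{|Y_i|\ge t_{l_i}(u_k/m)\}$.*

*Proof.* The difference $z-z^{(i)}$ lies in the column space of $X$. By (A3), $\hat\sigma$ is the same at both points. Let $U'$ be the value of $U$ at $z^{(i)}$.

The shift decreases $|Y_i|$ by $\alpha$. Before the shift, $|Y_i|\ge t_{l_i}(q_mk/m)$ by Lemma 5(ii). So by (3.2), the new value lies between $t_{l_i}(u_k/m)$ and $t_{l_i}(3K/m)+o(1/\theta)$. Since $q(K+1)<3K$, relations (3.2), (4.5) and (4.7) give

$$U'_i<\hat\lambda_{K+1}. \tag{5.2}$$

Let $S$ be the support of $\hat b$ and let $T=T(\hat b)$, both computed at $z$. Put $S'=S\setminus\{i\}$ and $H_T^+(D)=\sum_{j\in D}T_j-\Lambda(|D|+1)$. For $D\not\ni i$ we have $H_T(D\cup\{i\})=T_i+H^+_T(D)$. Hence $S'$ maximizes $H_T^+$ among sets which do not contain $i$. For $j\neq i$ we have $|U_j'-U_j|\le\alpha\mu_{ij}$. Together with (4.8), this yields

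$$H^+_{U'}(D)\le H^+_{U'}(S')+2\eta\qquad\text{if }i\notin D\text{ and }|D|\le k_0. \tag{5.3}$$

Let $K<|D|\le k_0$. The difference $H_{U'}(D)-H^+_{U'}(D\setminus\{i\})$ equals $U_i'$ if $i\in D$, and $\hat\lambda_{|D|+1}$ otherwise. In both cases it is at most $\hat\lambda_{K+1}$. By (5.3) and (3.4),

$$H_{U'}(D)\le H_{U'}(S')-\hat\lambda_k+\hat\lambda_{K+1}+2\eta\le H_{U'}(S')-3\eta .$$

Thus $z^{(i)}\in\mathcal A$.

At $z^{(i)}$ we have $\Phi_r=\max_{|D|=r-1}H^+_{U'}(D)$. By (5.2), deleting $i$ from a set of size at most $K-1$ increases $H^+_{U'}$. So (5.3) gives $\Phi_r\le H^+_{U'}(S')+2\eta\le\Phi_k+2\eta$ for all $r\le K$. Thus $z^{(i)}\in\mathcal B_k$. ∎

### 5.3 The proof of Theorem 2

Define $\omega(x)$ as the supremum of $(\mathrm{gFDR}-q\pi_0)_+$ over all models satisfying (A1)–(A3) with $\Delta\le x$, and over all choices of $\hat b$. It suffices to show that $\limsup(\mathrm{gFDR}-q\pi_0)\le0$ along every sequence with $\Delta\to0$. By passing to subsequences, we may assume that either $m\to\infty$ or $m$ is constant.

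**The case $m\to\infty$.** The sequence is regular. On $\mathcal G$, Lemma 5(ii) gives $V\le N(q_mR)$. Take $K\ge\max\{2,1/q\}$ and apply Lemma 2(ii) with $u_0=qK$. This gives

$$\mathbb E[\mathrm{FDP};R>K]\le q(\pi_0+\varepsilon)\,\mathbb P(R>K)+\frac{C_*}{\varepsilon^3qK}+o(1). \tag{5.4}$$

Next, $\mathbb P(N(\delta)\ge1)\le\delta+o(1)$ by Lemma 2(i). On $E_{ik}$ we have $|Y_i|\ge t_{l_i}(K/m)$, because $q_mk\le K$. Lemmas 3 and 8, followed by Lemma 2(i), yield

$$\begin{aligned}
\mathbb E[\mathrm{FDP};R\le K]&\le\delta+\sum_{k=1}^K\frac1k\sum_{i\text{ null}}\mathbb P(E_{ik})+o(1)\\
&\le\delta+\sum_{k=1}^K\frac{\mathbb E[N(u_k);\mathcal A\cap\mathcal B_k]}{Mk}+o(1)\\
&\le\delta+(1+\varepsilon)q\pi_0\sum_{k=1}^K\mathbb P(\mathcal A\cap\mathcal B_k)+K\sqrt{2/M}+o(1).
\end{aligned} \tag{5.5}$$

By Lemma 7 the last sum is at most $\mathbb P(\mathcal A)+o(1)$. By Lemma 6 it is therefore at most $\mathbb P(R\le K)+o(1)$. Adding (5.4) and (5.5), we obtain

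$$\limsup(\mathrm{gFDR}-q\pi_0)\le\varepsilon+\frac{C_*}{\varepsilon^3qK}+\frac{3K}M+K\sqrt{2/M}.$$

Now let $M\to\infty$, then $K\to\infty$, and finally $\varepsilon\to0$.

**The case of constant $m$.** Along a subsequence, the group sizes and the set of null groups are constant, the weights converge, and each $\beta_j$ either converges or has $|\beta_j|\to\infty$. We have $X^\top X\to\mathbf I$, and $\hat\sigma\to1$ in probability. Since $h\to0$, Lyapunov's theorem shows that $Y=X^\top z$ converges in law to a standard normal vector.

By Lemma 4(i), $g=Y-X^\top X(\hat b-\beta)$ is bounded in probability, and hence so is $\hat b-\beta$. By (4.2), $T_j(\hat b)=|\beta_j+Y_j|/w_j+o_{\mathbb P}(1)$. By (4.1), the groups with $|\beta_j|\to\infty$ are selected with probability tending to one. The remaining statistics converge jointly to independent continuous variables $T_j$.

Drop the terms of the diverging groups from $H_T$, and maximize it over sets which contain these groups. In the limit the maximizer $S$ is almost surely unique, so the support of $\hat b$ converges in law to $S$.

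We finish with the leave-one-out argument of [1, 3]. For null $i$, let $R_i$ be the size of the maximizer among the sets which also contain $i$. It does not depend on $T_i$. If $i\in S$, then $|S|=R_i$ and $T_i\ge\lambda_{R_i}$. Therefore

$$\mathbb E\frac{\mathbf 1\{i\in S\}}{\max\{|S|,1\}}\le\mathbb E\frac{qR_i/m}{R_i}=\frac qm .$$

Summing over the null groups completes the proof. ∎

### 5.4 The estimation of variance and random designs

**Corollary 1.** *Assume (A1) and (A2), with $q$ and $\kappa$ fixed. Let $\nu=n-\operatorname{rank}X\ge1$, and let $\hat\sigma^2$ be the residual sum of squares divided by $\nu$. If $\rho\log m\to0$, $h\log^3m\to0$ and $\nu^{-1}\log^2m\to0$, then $\mathrm{gFDR}\le q\pi_0+o(1)$.*

*Proof.* We have $\hat\sigma^2/\sigma^2=z^\top\Pi z/\nu$, where $\Pi$ is an orthogonal projection of rank $\nu$. This ratio has mean 1. Its variance is at most $C/\nu$, since the fourth moments are bounded. Hence $\delta_\sigma\le C\nu^{-1/2}\log m$, and $\Delta\to0$. ∎

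The next corollary includes the Gaussian design used in [1] to model the near-orthogonal situation. It also includes designs with independent discrete entries.

**Corollary 2.** *Let the entries of the design be independent copies of a fixed sub-Gaussian variable with mean 0 and variance 1, independent of $z$, and standardize each group. Assume (A1) and (A2), with $q$ and $\kappa$ fixed, and let $\hat\sigma=\sigma$. If $m\to\infty$ and $s^2\log^3m=o(n)$, with $s$ as in Definition 1, then $\mathrm{gFDR}\le q\pi_0+o(1)$, whatever the sizes of the nonzero coefficients.*

*Proof.* Let $A$ be the raw design. Apply Bernstein's inequality, the sub-Gaussian tail bound and a union bound. With probability tending to one, all entries of $A^\top A/n-\mathbf I$ are $O(\sqrt{\log m/n})$ and all squared entries of $A$ are $O(\log(nm))$. On this event $\rho\le Cs\sqrt{\log m/n}$ and $h\le C\log(nm)/n$. Since $s\ge\log^4m$, we get $\Delta\to0$. Now apply Theorem 2 conditionally on $A$. ∎

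### 5.5 Sharpness of the three conditions

**Theorem 3.** *Fix $q\in(0,1)$, and let $\kappa$ exceed a suitable absolute constant. Choose any one of the three terms of $\Delta$. For every sufficiently small $c>0$ there is a sequence of models satisfying (A1)–(A3), with $m\to\infty$, in which this term is at most $c$, the other two are zero, and $\liminf\mathrm{gFDR}>q$.*

*Proof.* We take $l_j=w_j=\sigma=1$. The first $s=\lceil\log^4m\rceil$ coefficients are positive and the others are zero. In each example $X$ has full column rank. For each $m$, the difference $\hat b-\beta=(X^\top X)^{-1}(Y-g)$ is therefore bounded in probability uniformly in $\beta$. We choose the nonzero coefficients so large that, with probability tending to one, $\hat b_1,\dots,\hat b_s$ are positive and exceed all other $|\hat b_j|$.

The three examples share the following argument. Suppose that there are independent variables $Z_j$, $j>s$, such that on the above event every null group with $Z_j>\hat\lambda_R$ is selected. Suppose also that, for every fixed $B$,

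$$\mathbb P(Z_j>\hat\lambda_k)\sim\Gamma qk/m\quad\text{uniformly in $j>s$ and }s\le k\le Bs. \tag{5.6}$$

By Chebyshev's inequality and monotonicity in $k$, the number of these exceedances is $(\Gamma q+o_{\mathbb P}(1))k$, uniformly in this range. So $\mathrm{FDP}\ge\Gamma q-o_{\mathbb P}(1)$ if $R\le Bs$, while $\mathrm{FDP}\ge1-1/B$ otherwise. Hence

$$\liminf\mathrm{gFDR}\ge\min\{1,\Gamma q\}. \tag{5.7}$$

Note that $\lambda_k\sim\theta$ for all $k\le Bs$.

*Correlations.* Let the errors be Gaussian, and let $\hat\sigma=1$ and $n=m$. Put $\mu=c/(s\log m)$ and $v=\sqrt{1-s\mu^2}$. With $e_j$ denoting the standard basis vectors, take

$$X_j=e_j\ \ (j\le s),\qquad X_j=\mu(e_1+\dots+e_s)+ve_j\ \ (j>s).$$

Then $\rho\log m=c$ for large $m$. Lemma 4(i) gives $g_1+\dots+g_s=\Lambda(s)\sim s\theta$. Every unselected group thus has $T_j(\hat b)=Z_j$, where $Z_j=|\mu\Lambda(s)+vz_j|$. By (4.1), all null groups with $Z_j>\lambda_R$ are selected. Since $\mu\Lambda(s)\sim2c/\theta$ and $1-v=o(\theta^{-2})$, (5.6) holds with $\Gamma=\cosh(2c)>1$.

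*Leverage.* Let the columns be normalized indicators of disjoint blocks of $\nu=\lceil c^{-2}\log^3m\rceil$ observations, so that $h=1/\nu$. Let $\hat\sigma=1$, and let the errors be standardized gamma variables with shape 4, whose third moment is 1. Take $Z_j=|Y_j|$. Cramér's theorem [11, Chapter VIII] gives

$$\mathbb P(\pm Y_j>t)\sim\mathbb P(\mathcal N(0,1)>t)\exp\Big(\pm\frac{t^3}{6\sqrt\nu}\Big)\quad\text{uniformly for }0\le t=O(\nu^{1/6}).$$

So (5.6) holds with $\Gamma=\cosh(\sqrt2c/3)>1$. This is the mechanism found for $t$-tests in [7].

*Variance.* Let the errors be Gaussian. Let $X$ consist of the first $m$ columns of $\mathbf I_{m+\nu}$, where $\nu=\lceil2c^{-2}\log^2m\rceil$, and take $\hat\sigma$ from Corollary 1. Then $\delta_\sigma\le\sqrt{2/\nu}\log m\le c$. Moreover, $\theta^2(1-\hat\sigma)$ converges in law to $c\xi$, where $\xi\sim\mathcal N(0,1)$. Conditionally on $\hat\sigma$, (5.6) holds with $Z_j=|Y_j|$ and $\Gamma=\exp(\theta^2(1-\hat\sigma))$, uniformly while this exponent is bounded. Applying (5.7) conditionally gives

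$$\liminf\mathrm{gFDR}\ge\mathbb E\min\{1,qe^{c\xi}\}=qe^{c^2/2}-o(c^2)\qquad(c\downarrow0).$$

The right side exceeds $q$ for small $c$. ∎

## References

[1] D. Brzyski, *Selecting Relevant Groups of Explanatory Variables via Convex Optimization Methods with the False Discovery Rate Control*. PhD thesis, 2015.

[2] D. Brzyski, A. Gossmann, W. Su, and M. Bogdan, "Group SLOPE – adaptive selection of groups of predictors," *Journal of the American Statistical Association*, vol. 114, pp. 419–433, 2019.

[3] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, "SLOPE – adaptive variable selection via convex optimization," *Annals of Applied Statistics*, vol. 9, pp. 1103–1140, 2015.

[4] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Annals of Statistics*, vol. 44, pp. 1038–1068, 2016.

[5] M. Kos and M. Bogdan, "On the asymptotic properties of SLOPE," arXiv:1908.08791.

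[6] I. Hejný, J. Wallin, and M. Bogdan, "Weak pattern convergence for SLOPE and its robust versions," arXiv:2303.10970.

[7] W. Liu and Q.-M. Shao, "Phase transition and regularized bootstrap in large scale t-tests with false discovery rate control," arXiv:1310.4371.

[8] Z. Wei, "Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence," arXiv:2611.40273.

[9] Z. Shang and W. Guo, "A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations," arXiv:2611.32898.

[10] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Transactions on Information Theory*, vol. 50, pp. 2231–2242, 2004.

[11] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

## A Proofs of the lemmas from Section 3

### A.1 The proof of Lemma 1

We use the classical method of exponential tilting and Fourier inversion. Put $r_a(\zeta)=\log\mathbb Ee^{\zeta z_a}-\zeta^2/2$. For Gaussian $z_a$ this function vanishes. Otherwise, by (A2), it is analytic and bounded on a complex disc, with radius and bound depending only on $\kappa$. It satisfies $r_a(0)=r_a'(0)=r_a''(0)=0$. Hence, on a smaller disc,

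$$|r_a(u)|\le C|u|^3,\qquad|r_a(u+v)-r_a(u)-r_a(v)|\le C|u||v|(|u|+|v|). \tag{A.1}$$

Let $d=\sum_{j\in D}l_j$, and let $\zeta\in\mathbb C^d$ satisfy $|\zeta|\le C\theta^3$. Dot products below are bilinear. For non-Gaussian $z_a$ we have $|(X_D\zeta)_a|\le C\sqrt h\theta^3\to0$. Thus $\mathbb Ee^{\zeta\cdot\tilde Y_D}=\exp(\zeta\cdot\zeta/2+Q_D(\zeta))$, where

$$Q_D(\zeta)=\frac{\tau^2}2\zeta\cdot\zeta+\sum_{i,j\in D,\ i<j}\zeta_i^\top X_i^\top X_j\zeta_j+\sum_ar_a\big((X_D\zeta)_a\big).$$

Since $|X_D\zeta|^2\le K|\zeta|^2$, we have $|Q_D(\zeta)|\le C(\tau^2+\rho)|\zeta|^2+C\sqrt h|\zeta|^3$. For real $x,\xi$ with $\max_j|x_j|\le5\theta$ and $\max_j|\xi_j|\le\theta^3$, (3.1) therefore gives

$$|Q_D(x+\mathrm i\xi)|\le o(1)(1+|\xi|^2). \tag{A.2}$$

Taking $\xi=0$ proves the first claim of (iii). By Chernoff's bound, $\mathbb P(v\cdot Y_j>2\theta)\le2m^{-4}$ for every unit vector $v$. A $\frac12$-net of the unit sphere then gives $\mathbb P(|Y_j|>4\theta)\le Cm^{-4}$. The same holds for $G_j$, and (iii) follows.

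Fourier inversion of the function $v\mapsto e^{x\cdot v}\tilde p_D(v)$ at the point $x$ gives

$$\frac{\tilde p_D(x)}{\varphi(x)}=\int_{\max_j|\xi_j|\le\theta^3}e^{Q_D(x+\mathrm i\xi)}\varphi(\xi)\,d\xi+O(e^{-\theta/5}). \tag{A.3}$$

To bound the omitted region, we used $|\mathbb Ee^{(x+\mathrm i\xi)\cdot\tilde Y_D}|\le2e^{|x|^2/2}e^{-\tau^2|\xi|^2/2}$, which holds for all $\xi$. That region contributes at most $C\tau^{-d}e^{-\tau^2\theta^6/4}=C\tau^{-d}e^{-\theta/4}$. Claim (i) follows from (A.2) and (A.3).

For (ii), put $\nu_{ij}=\sum_a|x_{ai}||x_{aj}|(|x_{ai}|+|x_{aj}|)$. By (A.1),

$$|Q_{\{i,j\}}(\zeta)-Q_i(\zeta_i)-Q_j(\zeta_j)|\le\mu_{ij}|\zeta|^2+C\nu_{ij}|\zeta|^3 .$$

Combine this with (A.2), (A.3) and the inequality $|e^A-e^B|\le|A-B|e^{\max(|A|,|B|)}$. We obtain the bound in (ii) with

$$\epsilon_{ij}=C\big(\theta^2\mu_{ij}+\theta^3\nu_{ij}+e^{-\theta/5}\big).$$

It remains to sum over $i\neq j$. Since $\log^4m\le s\le m$, we have $\sum_{j\ne i}\mu_{ij}\le2m\rho/s=o(m\theta^{-10})$, uniformly in $i$. Consequently $\|X\|^2\le1+\max_i\sum_{j\ne i}\mu_{ij}=o(m\theta^{-10})$. Every row satisfies $\sum_j|x_{aj}|\le\sqrt m\|X\|$, so

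$$\sum_{i,j}\nu_{ij}\le2\kappa m^{3/2}\|X\|=o(m^2\theta^{-5}).$$

Hence $\sum_{i\ne j}\epsilon_{ij}=o(m^2/\theta^2)$. ∎

### A.2 The proof of Lemma 2

Put $\tilde N(u)=\#\{j\text{ null}:t_{l_j}(u/m)\le|\tilde Y_j|\le5\theta\}$. By Lemma 1, uniformly in $u>0$,

$$\mathbb E\tilde N(u)\le(1+o(1))\pi_0u,\qquad\operatorname{Var}\tilde N(u)\le(1+o(1))u+o(\theta^{-2})u^2. \tag{A.4}$$

By (3.3), on $\mathcal G_0$ we have $N(u)\le\tilde N(e^{C\theta\eta}u)$ for all $u\ge1/m$, and $e^{C\theta\eta}\to1$. The complement of $\mathcal G_0$ contributes $O(m^{-2})$ to the expectations in (i). So (i) follows from (A.4).

For (ii), consider the points $v_r=u_0(1+\varepsilon/9)^r$, $r\ge0$, which do not exceed $2m$. There are $O(\theta^2/\varepsilon)$ of them. By (A.4) and Chebyshev's inequality, the probability that $\tilde N(v_r)>(\pi_0+\varepsilon/2)v_r$ at one of these points is at most

$$\frac{16}{\varepsilon^2}\sum_r\Big(\frac2{v_r}+o(\theta^{-2})\Big)\le\frac{C_*}{\varepsilon^3u_0}+o(1).$$

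Suppose that this does not happen and that $\mathcal G_0$ holds. If $u<m$ and $v_r\le u<v_{r+1}$, then

$$N(u)\le\tilde N(v_{r+2})\le(\pi_0+\varepsilon/2)(1+\varepsilon/9)^2u\le(\pi_0+\varepsilon)u.$$

If $u\ge m$, then $N(u)=m_0\le\pi_0u$. ∎

### A.3 The proof of Lemma 3

Write $l=l_i$, $t=t_l(K/m)-\alpha$ and $\mathcal S=\{t\le|Y_i|\le t+1\}$. By (3.3) and Lemma 1, both $\mathbb P(\chi_l>t)$ and $\mathbb P(\mathcal S)$ are $O(1/m)$. Let $f$ be the density of $z$ and $\psi(z)$ the vector of scores $\psi_a(z_a)$, where $\psi_a(x)=x$ for Gaussian coordinates.

Use the coordinates $z=z^\perp+rX_iu$, where $X_i^\top z^\perp=0$, $r=|Y_i|$ and $|u|=1$. The law of $z$ is $F(r)\phi_l(r)\,dr\,du\,dz^\perp$, where

$$F(r)=e^{r^2/2}f(z^\perp+rX_iu),\qquad\phi_l(r)=r^{l-1}e^{-r^2/2}.$$

The function $F$ is locally absolutely continuous, and $F'(r)=-F(r)\,u\cdot(X_i^\top\psi(z)-Y_i)$ almost everywhere. We start from the inequality

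$$F(r)\le F(r-\alpha)+\int_0^\alpha|F'(r-v)|\,dv .$$

On $E$ we have $r\sim\theta$, so $\phi_l(r)=(1+o(1))\phi_l(r-\alpha)/M$. For $0\le v\le\alpha$ we also have $\phi_l(r)\le\phi_l(r-v)$ and $r-v\in[t,t+1]$. Multiplying the inequality by $\phi_l(r)$ and integrating over $E$ gives

$$\mathbb P(E)\le\frac{1+o(1)}M\,\mathbb P(E'\cap\mathcal S)+\alpha\,\mathbb E\big[|X_i^\top\psi(z)-Y_i|;\mathcal S\big]. \tag{A.5}$$

The first term is at most $\mathbb P(E')/M+o(1/m)$.

For the second term, cover the shell $\{x:t\le|x|\le t+1\}$ by $O(\theta^{l-1})$ balls of radius 2 whose centres $\zeta$ satisfy $|\zeta|=t$. Fix one centre. Let $\mathbb E_\zeta$ denote expectation under the law with density proportional to $e^{\zeta\cdot Y_i}f(z)$.

Under this law the coordinates of $z$ remain independent, and their scores are $\psi_a(z_a)-x_{ai}\cdot\zeta$. Each score has mean zero, because the tilted density has an integrable derivative. Its variance is 1 for a Gaussian coordinate. For the other coordinates the variance is at most $C$, by (A2) and $|x_{ai}\cdot\zeta|\le2\sqrt h\theta\to0$. Hence

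$$\mathbb E_\zeta|X_i^\top\psi(z)-\zeta|^2=\mathbb E_\zeta|X_i^\top(\psi(z)-X_i\zeta)|^2\le C.$$

On $\mathcal S\cap\{|Y_i-\zeta|\le2\}$ we have $\zeta\cdot Y_i\ge t^2-2$. By Lemma 1(iii), $\mathbb Ee^{\zeta\cdot Y_i}\le2e^{t^2/2}$. Undoing the tilt and summing over the balls gives

$$\mathbb E\big[|X_i^\top\psi(z)-Y_i|^2;\mathcal S\big]\le C\theta^{l-1}e^{-t^2/2}\le C\theta\,\mathbb P(\chi_l>t)\le C\theta/m .$$

By the Cauchy–Schwarz inequality, the second term of (A.5) is at most $C\alpha\sqrt\theta/m=O(\theta^{-1/2}/m)=o(1/m)$. ∎
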